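# Self-Regularization and Divergence of the P2–P0 Discretization for Conductivity Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study output least squares for the conductivity in a planar elliptic equation, discretized with piecewise quadratic states and piecewise constant conductivities. We impose pointwise bounds, but use neither a penalty nor early stopping. The setting is a convex polygon with quasi-uniform meshes, a Lipschitz conductivity with a sufficiently regular state, and $L^2$-noise of level $\delta=O(h^2)$.

We show that the discrete state equation itself controls the total variation of every conductivity that fits the data to order $h^2$, unless mesh lines follow the gradient of the state. On meshes free of straight angles, the minimizers converge whenever this gradient vanishes only on a null set. If, in addition, the critical points are nondegenerate and $h\sim\delta^{1/2}$, the error in a weighted $L^1$-norm is $O(\delta^{1/3}|\log\delta|^{1/3})$. No method can improve the exponent $1/3$ on this class of problems. The mesh condition cannot be dropped: we construct a smooth problem and a family of meshes for which the global minimizers do not converge, even for exact data.

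**Keywords:** Parameter Identification, Output Least Squares, Regularization by Discretization, Galerkin Methods, Mesh Alignment.

**AMS Subject Classification:** 65N21, 65N30, 65N15, 35R30

## 1 Introduction

The identification of the conductivity $q$ in

$$-\operatorname{div}(q\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \partial_nu=0\ \text{ on }\Gamma_N \tag{1.1}$$

from an interior measurement of $u$ is a standard ill-posed problem. Its discrete versions are usually stabilized by a penalty, or by stopping an iteration early.

Burger and Mühlhuber [4, 5] take the second route with their Levenberg–Marquardt SQP (LMSQP) method. Its penalty acts only on the increment $q-q_k$, so its fixed points are stationary points of an *unpenalized* discrete least squares problem. Their analysis relies on a stopping rule whose threshold includes the approximation error of the parameter space. In their two-dimensional experiment [5, Example 7.2], the state is piecewise quadratic and the conductivity is piecewise constant. This raises a question: *for this pair of spaces, is early stopping needed at all, or does the discretization regularize by itself?* We show that the answer depends on the geometry of the mesh lines.

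Our setup is the following. The domain $\Omega\subset\mathbb R^2$ is a convex polygon, $\Gamma_D$ is a nonempty union of sides, and $\Gamma_N$ is the rest of the boundary. Where these two parts meet, the angle is at most $\pi/2$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and set

$$Q_{ad}=\{q\in L^\infty(\Omega): q_-\le q\le q_+\},\qquad 0<q_-<q_+ .$$

The exact pair is $(\hat u,\hat q)$, and the data satisfy $\|z^\delta-\hat u\|\le\delta$. On a shape-regular, quasi-uniform triangulation $\mathcal T_h$, let $X_h$ be the continuous piecewise quadratics vanishing on $\Gamma_D$, and let $Q_h$ be the piecewise constants.

**Method 1 (Unpenalized Galerkin least squares).** Minimize $\|u_h-z^\delta\|$ over all $(u_h,q_h)\in X_h\times(Q_h\cap Q_{ad})$ satisfying

$$\int_\Omega q_h\nabla u_h\cdot\nabla\varphi=\int_\Omega f\varphi\qquad\forall\,\varphi\in X_h. \tag{1.2}$$

Minimizers exist by compactness.

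Regularization by discretization is classical (cf. [10, 13]), and Seidman [16] showed that least squares projection can diverge for linear ill-posed problems. For conductivities, the closest result we know is due to Falk [7]. He treats a Neumann problem without critical points, with conductivities of degree $r$ and states of degree $r+1$. For $\hat q\in H^{r+1}$ he proves the $L^2$-bound $O(h^r+\delta h^{-2})$, which gives no convergence for $r=0$.

Later estimates for output least squares use an $H^1$-penalty [9, 18]. Jin and Zhou [9], building on the stability theory of [2], obtain the rate $\delta^{1/4}$ in a weighted $L^2$-norm for $\hat q\in H^2\cap W^{1,\infty}$. The schemes in [11, 14] are not of output least squares type.

We introduce a number $\Theta_h$ that measures how much of the mesh is aligned with $\nabla\hat u$. Under Assumption 1 below and for $\delta=O(h^2)$, we prove

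$$\int_\Omega|q_h-\hat q|\,|\nabla\hat u|^2\le C\,\Theta_h^{2/3}.$$

This covers the case $r=0$ and allows critical points. On meshes free of straight angles, and for nondegenerate critical points, it gives the rate $\delta^{1/3}$ up to a logarithm. The norm is weaker than that of [9], but the exponent is larger and is optimal, and no penalty is used. On aligned meshes, in contrast, Method 1 can diverge for smooth, exact data.

Several of our tools are borrowed. These are the edge bubbles of a posteriori error analysis [17], the Fortin operator of the P2–P0 Stokes element [3], commutators and renormalization for transport equations [6], and a smoothing argument in the manner of Kuznetsov [12]. The weighted $L^1$-norm goes back to Alessandrini [1]. Our mesh condition resembles, but differs from, the exclusion of singular vertices in [15].

Section 2 introduces the alignment measure. Section 3 contains the error estimate, its consequence for LMSQP iterates, and its optimality. Section 4 presents the example of divergence, and Section 5 concludes.

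## 2 The Discretization

Let $d$ and $d_D$ denote the distances to $\partial\Omega$ and to $\Gamma_D$.

**Assumption 1.** The functions $\hat q\in Q_{ad}$ and $f$ are Lipschitz. Moreover, $\hat u\in W^{2,p}(\Omega)$ for some $p>2$, and $d_D|D^2\hat u|\in L^\infty(\Omega)$.

*Remark 1.* If $\Gamma_D=\partial\Omega$, $\hat q\in C^{1,\alpha}(\overline\Omega)$ and $f$ is Lipschitz, the conditions on $\hat u$ hold automatically. This follows from [8, Chapter 4] and interior Schauder estimates.

We assume $h\le1$. The notation $A\lesssim B$ means $A\le CB$, where $C$ may depend on the domain, the mesh constants, $q_\pm$, the bounds in Assumption 1, and the constant $M$ below.

### 2.1 The Attainable Residual

We say that $(u_h,q_h)\in X_h\times(Q_h\cap Q_{ad})$ *fits the data* if it satisfies (1.2) and

$$\|u_h-\hat u\|\le Mh^2, \tag{2.1}$$

with $M$ independent of $h$. Write $\xi=u_h-\hat u$, and let $D_h^2$ be the elementwise Hessian. Comparing $u_h$ with the linear interpolant of $\hat u$ and using inverse estimates, we obtain from (2.1)

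$$\|\nabla\xi\|\lesssim h,\qquad \|D_h^2u_h\|\lesssim1. \tag{2.2}$$

**Proposition 2.1.** *Let Assumption 1 hold and let $\delta=O(h^2)$. Then every minimizer of Method 1 fits the data.*

*Proof.* By the triangle inequality it suffices to find one pair that fits the data. Let $q_h$ consist of the element means of $\hat q$, and let $u_h$ solve (1.2). Then $\|q_h-\hat q\|_\infty\lesssim h$, and hence $\|\nabla\xi\|\lesssim h$.

Let $\psi$ solve (1.1) with conductivity $\hat q$ and right-hand side $\xi$. The conditions on $\Omega$ give $\|\psi\|_{H^2}\lesssim\|\xi\|$ (cf. [8, Chapter 4]). With the interpolant $\psi_h\in X_h$ of $\psi$,

$$\|\xi\|^2=\int\hat q\,\nabla\xi\cdot\nabla(\psi-\psi_h)+\int(\hat q-q_h)\nabla u_h\cdot\nabla\psi_h=\int(\hat q-q_h)\nabla\hat u\cdot\nabla\psi+O(h^2\|\xi\|).$$

In the last integral we may subtract the element means of $\nabla\hat u\cdot\nabla\psi$. This function has $W^{1,1}$-norm $\lesssim\|\xi\|$, so the integral is also $O(h^2\|\xi\|)$. □

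### 2.2 Alignment of the Mesh

For an interior vertex $\nu$, let $\theta_\nu$ be the *second smallest*, counted with multiplicity, of the numbers $|\nabla\hat u(\nu)\cdot n_e|$. Here $e$ runs through the edges at $\nu$, and $n_e$ is a unit normal of $e$. Away from critical points, $\theta_\nu$ is small only if a nearly straight mesh line passes through $\nu$ in the direction of $\nabla\hat u$. We define

$$\Theta_h=h+h^2\inf_{\eta>0}\Big[\#\{\nu:\theta_\nu<\eta\}+\Big(\sum_{\theta_\nu\ge\eta}\theta_\nu^{-2}\Big)^{1/2}\Big]. \tag{2.3}$$

A family of meshes is *free of straight angles* if, for some $c_0>0$, any two distinct edges at an interior vertex enclose an angle $\alpha$ with $|\sin\alpha|\ge c_0$. We call the critical points *nondegenerate* if

$$|\nabla\hat u(x)|\ge c\operatorname{dist}(x,S)\quad\text{for some }c>0\text{ and some finite set }S. \tag{2.4}$$

For example, (2.4) holds on an equilateral triangle with $\Gamma_D=\partial\Omega$ and $\hat q=f=1$. There $\hat u$ is a multiple of the product of the barycentric coordinates.

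**Proposition 2.2.** *Let Assumption 1 hold.*

(a) *If the meshes are free of straight angles and $\nabla\hat u\ne0$ a.e., then $\Theta_h\to0$.*

(b) *If, in addition, (2.4) holds, then $\Theta_h=O(h|\log h|^{1/2})$.*

(c) *If all edge normals belong to a fixed finite set $\{n_i\}$, and $\nabla\hat u\cdot n_i\ne0$ a.e. for every $i$, then $\Theta_h\to0$.*

*Proof.* In cases (a) and (b), at most one edge at $\nu$ satisfies $|\nabla\hat u(\nu)\cdot n_e|<\frac{c_0}2|\nabla\hat u(\nu)|$. Hence $\theta_\nu\ge\frac{c_0}2|\nabla\hat u(\nu)|$. In case (c) we have $\theta_\nu\ge\min_i|\nabla\hat u(\nu)\cdot n_i|$.

In (a) and (c), therefore, $\theta_\nu\ge g(\nu)$ for a function $g\in C(\overline\Omega)$ that is positive a.e. This gives

$$\limsup_{h\to0}\Theta_h\lesssim|\{g<2\eta\}|\qquad\text{for every }\eta>0,$$

and we let $\eta\to0$. For (b), take $\eta=h$. Only $O(1)$ vertices have $\theta_\nu<h$, and the others satisfy $h^2\sum\theta_\nu^{-2}=O(|\log h|)$. □

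*Remark 2.* Case (c) concerns uniform refinements of a fixed triangulation. Meshes free of straight angles can be obtained from any shape-regular, quasi-uniform family by an arbitrarily small relative perturbation.

To see this, move the interior vertices one at a time within discs of radius $c_1h$. Consider the triples formed by an interior vertex and two of its neighbours. Each vertex is the last one to be placed in boundedly many such triples. Place it at distance at least $c_2h$ from the line through the other two points of each triple. This is possible if $c_2/c_1$ is small enough.

## 3 Convergence Analysis

Assumption 1 holds throughout this section. We first show that a fit to the data limits the total variation of $q_h$. The reason is that $X_h$ contains one test function for every interior edge.

**Lemma 3.1.** *If $(u_h,q_h)$ fits the data, then $TV(q_h)\lesssim\Theta_h/h$.*

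*Proof.* Let $\nu$ be an interior vertex with patch $\omega_\nu$. Let $e$ be an edge at $\nu$, and let $\varphi_e\in X_h$ be its quadratic bubble with maximum one. Write $[q_h]_e$ for the jump across $e$, with a suitable orientation. By (1.2),

$$\tfrac23|e|\,[q_h]_e\,\nabla\hat u(\nu)\cdot n_e=\int q_h\nabla\hat u(\nu)\cdot\nabla\varphi_e=\int f\varphi_e+\int q_h(\nabla\hat u(\nu)-\nabla u_h)\cdot\nabla\varphi_e .$$

We have $\|\varphi_e\|\lesssim h$ and $\|\nabla\varphi_e\|\lesssim1$. Morrey's inequality therefore yields

$$|[q_h]_e|\,|\nabla\hat u(\nu)\cdot n_e|\lesssim g_\nu:=\|f\|_{L^2(\omega_\nu)}+h^{1-2/p}\|D^2\hat u\|_{L^p(\omega_\nu)}+h^{-1}\|\nabla\xi\|_{L^2(\omega_\nu)} .$$

By Hölder's inequality and (2.2), $\sum_\nu g_\nu^2\lesssim1$.

If $\theta_\nu>0$, it follows that $|[q_h]_e|\lesssim g_\nu/\theta_\nu$ for all edges at $\nu$ except possibly one. The jumps around $\nu$ sum to zero, so the bound holds for that edge as well.

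At vertices with $\theta_\nu<\eta$ we use $|[q_h]_e|\le q_+$. We do the same on the $O(h^{-1})$ edges that have no interior endpoint. Thus

$$TV(q_h)=\sum_e|e|\,|[q_h]_e|\lesssim1+h\,\#\{\theta_\nu<\eta\}+h\sum_{\theta_\nu\ge\eta}g_\nu/\theta_\nu .$$

The Cauchy–Schwarz inequality completes the proof. □

The same edge functions give second-order consistency, although $q_h$ is discontinuous.

**Lemma 3.2.** *If $(u_h,q_h)$ fits the data, then*

$$\Big|\int q_h\nabla u_h\cdot\nabla\varphi-\int f\varphi\Big|\lesssim h^2\|\varphi\|_{H^2}\qquad\forall\,\varphi\in C_c^\infty(\Omega).$$

*Proof.* Let $\varphi_h\in X_h$ have the same vertex values and edge means as $\varphi$. Then

$$\|\varphi-\varphi_h\|+h\|\nabla(\varphi-\varphi_h)\|\lesssim h^2\|\varphi\|_{H^2},\qquad\int_T\nabla(\varphi-\varphi_h)=0\quad\forall\,T\in\mathcal T_h .$$

By (1.2) we may replace $\varphi$ by $\varphi-\varphi_h$. Since $q_h$ is constant on each element, we may then subtract from $\nabla u_h$ its element means. The claim follows from (2.2). □

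**Theorem 3.3 (Error estimate).** *Let Assumption 1 hold. Every pair that fits the data satisfies*

$$\int_\Omega|q_h-\hat q|\,|\nabla\hat u|^2\lesssim\Theta_h^{2/3}. \tag{3.1}$$

*Proof.* Set

$$V=\Theta_h/h\ge1,\qquad F=\hat q\nabla\hat u,\qquad\sigma=q_h/\hat q-1 .$$

Then $\operatorname{div}F=-f$ and $|\sigma|\lesssim1$. By Lemma 3.1, $TV(\sigma)\lesssim V$.

For $0<\ell\le1$ let $\Omega_\ell=\{d>\ell\}$. Let $J$ denote convolution with a standard even mollifier $\varrho$ of radius $\ell$. For $w=\sigma$ and for $w=q_h$,

$$\int_{\Omega_\ell}|w(x-y)-w(x)|\,dx\lesssim\ell V\qquad(|y|\le\ell). \tag{3.2}$$

*Step 1: the smoothed equation.* Let $|\psi|\le1$ vanish outside $\Omega_{2\ell}$, and put $\varphi=J\psi$. Then $|\nabla\varphi|\lesssim\ell^{-1}$ and $|D^2\varphi|\lesssim\ell^{-2}$. By Lemma 3.2,

$$\int\sigma F\cdot\nabla\varphi=\int q_h\nabla\hat u\cdot\nabla\varphi-\int f\varphi=-\int q_h\nabla\xi\cdot\nabla\varphi+O(h^2\ell^{-2}).$$

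We split

$$\int q_h\nabla\xi\cdot\nabla\varphi=\int(q_h-Jq_h)\nabla\xi\cdot\nabla\varphi-\int\xi\operatorname{div}(Jq_h\,\nabla\varphi).$$

Since $q_h$ is bounded, (3.2) gives $\|q_h-Jq_h\|_{L^2(\Omega_\ell)}\lesssim(\ell V)^{1/2}$. The first term is therefore $\lesssim(\ell V)^{1/2}h/\ell$. The second is $\lesssim h^2\ell^{-2}$, because $|\nabla Jq_h|\lesssim\ell^{-1}$. Taking the supremum over $\psi$, we obtain

$$\|\operatorname{div}J(\sigma F)\|_{L^1(\Omega_{2\ell})}\lesssim h^2\ell^{-2}+\ell V. \tag{3.3}$$

*Step 2: the commutator.* For $x\in\Omega_{2\ell}$,

$$\operatorname{div}(F\,J\sigma)-\operatorname{div}J(\sigma F)=\int(F(x)-F(y))\cdot\nabla\varrho(x-y)\,(\sigma(y)-\sigma(x))\,dy+\sigma Jf-fJ\sigma .$$

Assumption 1 gives $|\hat u|\lesssim d_D$ and $|DF|\lesssim1/d_D$. Hence $|\hat u(x)|\,|F(x)-F(y)|\lesssim\ell$ whenever $|x-y|\le\ell$. Using (3.2), (3.3) and the Lipschitz continuity of $f$, we arrive at

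$$\int_{\Omega_{2\ell}}|\hat u|\,|\operatorname{div}(F\,J\sigma)|\lesssim h^2\ell^{-2}+\ell V. \tag{3.4}$$

*Step 3: renormalization.* We first show that

$$|\hat u\,F\cdot\nabla d|\lesssim d\quad\text{a.e.} \tag{3.5}$$

This is clear where $d_D\le2d$. At any other point $x$, the nearest boundary point lies inside a side belonging to $\Gamma_N$, where $F\cdot n=0$. Integrating $DF$ along the normal segment gives $|F\cdot\nabla d|\lesssim d/d_D$ at $x$, and (3.5) follows.

Almost everywhere in $\Omega_\ell$,

$$\operatorname{div}(F|J\sigma|)=\operatorname{sgn}(J\sigma)\operatorname{div}(F\,J\sigma).$$

We test this identity with $\chi\hat u$, where $\chi=\min\{1,(d/\ell-2)_+\}$. This gives

$$\int\chi|J\sigma|\,\hat q|\nabla\hat u|^2\le\int\chi|\hat u|\,|\operatorname{div}(F\,J\sigma)|+\int|J\sigma|\,|\hat u\,F\cdot\nabla\chi| .$$

By (3.5), the last integrand is bounded, and it is supported in a set of area $O(\ell)$. Replacing $\chi|J\sigma|$ by $|\sigma|$ on the left costs $O(\ell V)$. So the left-hand side of (3.1) is $\lesssim h^2\ell^{-2}+\ell V$. The choice $\ell=h\,\Theta_h^{-1/3}\le1$ proves the theorem. □

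Combining the theorem with Propositions 2.1 and 2.2 gives the following.

**Corollary 3.4 (Convergence).** *Let Assumption 1 hold, let $\delta=O(h^2)$, and let $q_h$ be any minimizer of Method 1. In cases* (a) *and* (c) *of Proposition 2.2, $q_h\to\hat q$ in $L^r(\Omega)$ for all $r<\infty$. In case* (b), *the choice $h\sim\delta^{1/2}$ gives*

$$\int_\Omega|q_h-\hat q|\,|\nabla\hat u|^2=O\big(\delta^{1/3}|\log\delta|^{1/3}\big).$$

Theorem 3.3 does not use minimality. It extends to the Galerkin LMSQP iterates $(u_k,q_k)\in X_h\times Q_h$ of [5], which satisfy the linearized equation

$$\int\big(q_k\nabla u_{k+1}+(q_{k+1}-q_k)\nabla u_k\big)\cdot\nabla\varphi=\int f\varphi\qquad\forall\,\varphi\in X_h. \tag{3.6}$$

**Corollary 3.5.** *Let Assumption 1 hold. Suppose that $q_i\in Q_{ad}$ and $\|u_i-\hat u\|\le Mh^2$ for $i=k-1,k,k+1$. Then $q_{k+1}$ satisfies (3.1), with a constant independent of $k$ and of the penalty parameters.*

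*Proof.* With $\xi_i=u_i-\hat u$, the flux in (3.6) equals

$$q_{k+1}\nabla\hat u+(q_{k+1}-q_k)\nabla\xi_k+q_k\nabla\xi_{k+1}.$$

It differs from $q_{k+1}\nabla\hat u$ by $O(h)$ in $L^2$, which is all that Lemma 3.1 uses. That lemma therefore bounds $TV(q_{k+1})$ and, applied to the preceding step, $TV(q_k)$.

The flux is piecewise linear, and its elementwise gradient is bounded in $L^2$. So Lemma 3.2 applies to it. In Step 1 of Theorem 3.3, each of the two terms containing $\xi_i$ is treated like $q_h\nabla\xi$. Steps 2 and 3 are unchanged. □

Finally, we show that the exponent $1/3$ cannot be improved.

**Proposition 3.6.** *Let Assumption 1 hold, and let $x_0$ lie inside a side belonging to $\Gamma_D$. Suppose that $\nabla\hat u(x_0)\neq0$, that $q_-<\hat q(x_0)<q_+$, and that $\hat q$ and $f$ are smooth near $x_0$. Then, for small $\ell>0$, there are solutions $(u^\ell,q^\ell)$ of (1.1) with the same $f$ such that*

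$$\|u^\ell-\hat u\|\le C\ell^3,\qquad\int_B|q^\ell-\hat q|\ge c\,\ell .$$

*Here $B$ is a fixed set on which $|\nabla\hat u|$ and $|\nabla u^\ell|$ are bounded below. These solutions satisfy Assumption 1 uniformly in $\ell$, and also (2.4) if $\hat u$ does.*

*Proof.* Choose a small flow box of $\nabla\hat u$ at $x_0$, bounded by the side, a level curve of $\hat u$, and two streamlines. In this box let $\zeta$ be smooth, with $\nabla\zeta\ne0$ and $\nabla\hat u\cdot\nabla\zeta=0$. Let $\chi\ne0$ be smooth, with compact support $B$ in the open box. Set

$$\varphi=\chi\sin(\zeta/\ell),\qquad u^\ell=\hat u+\ell^3\varphi .$$

We solve

$$\operatorname{div}(s\nabla u^\ell)=-\ell^3\operatorname{div}(\hat q\nabla\varphi) \tag{3.7}$$

along the streamlines of $\nabla u^\ell$, starting from $s=0$ on the level curve. The right-hand side is $O(\ell)$ in $L^\infty$ and $O(1)$ in $W^{1,\infty}$. Moreover, $u^\ell$ is bounded in $W^{3,\infty}$ on the box. Hence $\|s\|_\infty=O(\ell)$ and $\|s\|_{W^{1,\infty}}=O(1)$.

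The function $s$ vanishes near the three inner sides of the box, and we extend it by zero. Then $q^\ell=\hat q+s$ has the state $u^\ell$, and the stated uniform bounds hold.

Testing (3.7) with $\varphi$ gives

$$\Big|\int s\nabla u^\ell\cdot\nabla\varphi\Big|=\ell^3\int\hat q|\nabla\varphi|^2\ge c\,\ell .$$

Since $\nabla u^\ell\cdot\nabla\varphi=O(1)$, the lower bound follows. □

For $\delta=C\ell^3$, the data $z^\delta=\hat u$ are compatible with both conductivities. Every reconstruction therefore has a weighted error of at least $c\,\delta^{1/3}$ for one of them.

## 4 Divergence on Aligned Meshes

Let $\Omega=(0,1)\times(0,\frac32)$, with $\Gamma_D$ consisting of the two vertical sides, and let $q_-<1<q_+$. Fix $0\ne\kappa\in C_c^\infty(0,1)$ with $|\kappa'|\le1$. For small $\varepsilon>0$ set

$$\hat u=x(1-x),\qquad b=1-2x,\qquad\hat q=1+\varepsilon\kappa\Big(\frac{x-1/4}{\varepsilon}\Big),\qquad f=-(\hat qb)' . \tag{4.1}$$

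These data are smooth, $f$ is positive, and Assumption 1 holds. The function $\hat q-1$ is supported inside $I=[\frac14,\frac14+\varepsilon]$.

To define the mesh, consider the slab $\mathbb R\times(0,\frac32)$. The lines $y=0,\frac12,\frac32$, numbered $0,1,2$, bound two strips $S_1,S_2$ of heights $a_1=\frac12$ and $a_2=1$. Place vertices at $x\in\mathbb Z$ on lines 0 and 2, and at $x\in\mathbb Z+\frac12$ on line 1. Divide each strip into the resulting isosceles triangles of base one.

Scale this slab by $h=1/n$, reflect it repeatedly across its horizontal boundaries, and cut at $x=0$ and $x=1$. The resulting meshes $\mathcal T_h$ are shape-regular and quasi-uniform, and $\theta_\nu=0$ at every interior vertex.

Since $\hat u\in X_h$, equation (1.2) says that $\xi=u_h-\hat u\in X_h$ satisfies

$$\int q_h\nabla\xi\cdot\nabla\varphi=-\int(q_h-\hat q)\,b\,\partial_x\varphi\qquad\forall\,\varphi\in X_h. \tag{4.2}$$

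We shall show that a conductivity with horizontal stripes of fixed amplitude fits the exact data better than any convergent sequence does.

### 4.1 The Cell Problem

Let $W$ be the space of continuous piecewise quadratics on the slab that are 1-periodic in $x$, with no boundary conditions. On the cell $Y=(0,1)\times(0,\frac32)$ we use the $L^2$-product $(\cdot,\cdot)_Y$ and the form $k(v,w)=\int_Y\nabla v\cdot\nabla w$.

Let $\mu_j(\varphi)$ be the mean of $\varphi$ over the two slanted edges in one period of $S_j$. The functionals

$$G_0(\varphi)=a_1\mu_1(\varphi)+a_2\mu_2(\varphi)-\int_Y\varphi,\qquad G_1(\varphi)=\mu_1(\varphi)-\mu_2(\varphi)$$

vanish on constants. Let $v_0,v_1\in W$ be the solutions of $k(v_i,\cdot)=G_i$ with mean zero.

**Lemma 4.1.** $(v_0,v_1)_Y\neq0$.

*Proof.* By symmetry, $v_0$ and $v_1$ are even in $x$. The even functions in $W$ form an eight-dimensional space. It is spanned by the five-dimensional space $\mathcal P$ of functions of $y$ alone and by $B_0,B_1,B_2$. Here $B_i$ is the sum of the bubbles of all horizontal edges on line $i$.

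Consider a strip of height $a$, and let $t\in[0,1]$ be the relative height in it. On a triangle with base on the lower line and centred at $x=0$, the bubble is $(1-t)^2-4x^2$. So the $x$-averages of the lower and upper $B_i$ are $\frac23(1-t)^3$ and $\frac23t^3$.

Subtract from $B_i$ the element of $\mathcal P$ that has the same means on each line and on each strip. The result $\gamma_i$ has mean zero and is $k$-orthogonal to $\mathcal P$. The $x$-averages of the lower and upper $\gamma_i$ are $-\omega/3$ and $\omega/3$, where $\omega=t(1-t)(1-2t)$.

Integration gives the stiffness and mass matrices of these two functions on one period of the strip:

$$\frac1{9a}\begin{pmatrix}12a^2+2&1\\1&12a^2+2\end{pmatrix},\qquad\frac a{270}\begin{pmatrix}7&-1\\-1&7\end{pmatrix}.$$

The assembled matrices for $\gamma_0,\gamma_1,\gamma_2$ are therefore

$$\frac19\begin{pmatrix}10&2&0\\2&24&1\\0&1&14\end{pmatrix},\qquad\frac1{540}\begin{pmatrix}7&-1&0\\-1&21&-2\\0&-2&14\end{pmatrix}.$$

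The functional $G_0$ vanishes on $\mathcal P$, and

$$(G_0(\gamma_i))_i=-\tfrac1{12}(1,3,2),\qquad (G_1(\gamma_i))_i=\tfrac16(-1,0,1).$$

Solving the two systems gives

$$v_0=-\frac{85\gamma_0+124\gamma_1+148\gamma_2}{1464},\qquad v_1=P+\frac{-37\gamma_0+2\gamma_1+26\gamma_2}{244}.$$

Here $P\in\mathcal P$ equals $-a_1t^2/2$ on $S_1$ and $a_2(1-t)^2/2$ on $S_2$, up to a constant on each strip. Since $\int_{S_j\cap Y}\omega P=a_j^2/120$, we find

$$-1464\,(v_0,v_1)_Y=\frac{39a_1^2+24a_2^2}{360}+\frac{34443}{540\cdot244}>0.\qquad\square$$

By the lemma we can fix $\tau\in\mathbb R$ such that

$$v_*=v_0+\tau v_1\quad\text{satisfies}\quad\|v_*\|_Y<\|v_0\|_Y. \tag{4.3}$$

### 4.2 Comparison of the Residuals

In the next two lemmas $\varepsilon$ is fixed and $h\to0$. We write $I_h$ for quadratic nodal interpolation.

**Lemma 4.2.** *If a sequence of pairs $(u_h,q_h)$ fits the data and $q_h\to\hat q$ in $L^1(\Omega)$, then*

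$$\liminf h^{-4}\|\xi\|^2\ge\|v_0\|_Y^2\,D,\qquad D=\int_I(b\hat q'/\hat q)^2\,dx .$$

*Proof.* Let $\lambda\in W$ solve $k(\lambda,\cdot)=(v_0,\cdot)_Y$. Then $G_0(\lambda)=\|v_0\|_Y^2$. Moreover, $\lambda$ is even in $x$, so its mean on *each* slanted edge of $S_j$ is $\mu_j(\lambda)$.

Let $\Lambda_h$ and $V_h$ be the scaled and reflected copies of $\lambda$ and $v_0$ on $\Omega$. Periodizing on each slab shows that

$$\int\nabla\Lambda_h\cdot\nabla w=h^{-2}\int V_hw$$

for all $w\in X_h$ supported away from $\Gamma_D$.

For smooth $\zeta$ and $w\in X_h$, inverse estimates give on every element

$$h^{-1}\|I_h(\zeta w)-\zeta w\|_{L^2(T)}+\|\nabla I_h(\zeta w)-\zeta\nabla w\|_{L^2(T)}\le C_\zeta\|w\|_{L^2(T)}. \tag{4.4}$$

The same bound holds in the maximum norm.

We test (4.2) with

$$\varphi_h=h^2I_h(\chi\Lambda_h),\qquad\chi=b\hat q'/\hat q^2 .$$

We have $|\nabla\varphi_h|=O(h)$, $\|\nabla\xi\|=O(h)$ and $\|q_h-\hat q\|\to0$. By (4.4), the left-hand side of (4.2) is therefore

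$$h^2\int\nabla I_h(\hat q\chi\xi)\cdot\nabla\Lambda_h+o(h^2)=\int\hat q\chi V_h\,\xi+o(h^2). \tag{4.5}$$

The right-hand side is $-\int(q_h-\hat q)\,\partial_x(b\varphi_h)+o(h^2)$. Integrating over each triangle gives

$$-\int q_h\,\partial_x(b\varphi_h)=\sum_{e\text{ slanted}}a_jh\,[q_h]_e\,\operatorname{mean}_e(b\varphi_h). \tag{4.6}$$

Here $j$ is the type of the strip containing $e$, and the jump is the right value minus the left value.

If $x_e$ is the abscissa of the midpoint of $e$, the mean in (4.6) equals $h^2\mu_j(\lambda)(b\chi)(x_e)+O(h^3)$. The remainders contribute $o(h^2)$, because

$$h^2\sum_e|[q_h]_e|\lesssim\|q_h-\hat q\|_{L^1}+h\to0 .$$

Consecutive points $x_e$ are $h/2$ apart, and the triangles between them have area $a_jh^2/2$. Summation by parts along each strip, together with the strong convergence of $q_h$, turns (4.6) into

$$-h^2\sum_ja_j\mu_j(\lambda)\int_I\hat q\,(b\chi)'\,dx+o(h^2)=h^2D\sum_ja_j\mu_j(\lambda)+o(h^2).$$

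Furthermore,

$$\int\hat q\,\partial_x(b\varphi_h)=-\int\hat q'b\varphi_h=-h^2D\int_Y\lambda+o(h^2).$$

So the right-hand side of (4.2) is $h^2DG_0(\lambda)+o(h^2)$. Comparing with (4.5), we obtain

$$\int\hat q\chi V_h\,\xi=h^2D\|v_0\|_Y^2+o(h^2).$$

Since $\|\hat q\chi V_h\|^2\to D\|v_0\|_Y^2$, the Cauchy–Schwarz inequality proves the claim. □

**Lemma 4.3.** *For small $\varepsilon$ and all sufficiently small $h$ there are $q_h\in Q_h\cap Q_{ad}$ whose states satisfy*

$$\lim_{h\to0}h^{-4}\|\xi\|^2=\|v_*\|_Y^2\,D+O(\varepsilon^2).$$

*Proof.* Put

$$m_1=1+\tau/a_1,\qquad m_2=1-\tau/a_2,\qquad A_j=1+m_j(\hat q-1).$$

On a triangle $T$ in a strip of type $j$, with centroid abscissa $x_T$, set

$$q_h|_T=A_j(x_T)+h\,r_1(x_T)+h^2r_2(x_T).$$

Define $Z_h\in X_h$ on the first slab by its values at the quadratic nodes $\nu$,

$$Z_h(\nu)=\sum_{i=0}^2h^{i+2}\,w_i(x_\nu)(\nu/h),$$

and extend it by reflection. The functions $r_1,r_2:\mathbb R\to\mathbb R$ and $w_0,w_1,w_2:\mathbb R\to W$ will be smooth, supported in $I$, and independent of $h$.

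On one slab, consider the residual of (4.2),

$$R(\varphi)=\int q_h\nabla Z_h\cdot\nabla\varphi+\int(q_h-\hat q)\,b\,\partial_x\varphi .$$

For a nodal basis function $\varphi_\nu$, Taylor expansion about $x_\nu$ gives

$$R(\varphi_\nu)=\sum_{i=0}^2h^{i+2}\rho_i(x_\nu,\nu/h)+O(h^5).$$

There is no term of order $h$, since $\partial_x\varphi_\nu$ has integral zero over each strip. Each $\rho_i$ is smooth and supported in $I$ in its first argument, and periodic in its second. We may therefore regard $\rho_i(x)$ as a functional on $W$.

Write $k_x(w,\varphi)=\sum_jA_j(x)\int_{S_j\cap Y}\nabla w\cdot\nabla\varphi$. The identity (4.6), applied to $\varphi_\nu$, gives

$$\rho_0(x)\varphi=k_x(w_0,\varphi)-b\hat q'\,(G_0+\tau G_1)(\varphi)-b'(\hat q-1)\sum_j(m_j-1)\int_{S_j\cap Y}\varphi .$$

Since $\sum_ja_j(m_j-1)=0$, this functional vanishes on constants. We can thus choose $w_0(x)$ with mean zero so that $\rho_0=0$. As $A_j-1$ and $\hat q-1$ are $O(\varepsilon)$,

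$$w_0=b\hat q'\,v_*+O(\varepsilon)\quad\text{uniformly on }I. \tag{4.7}$$

Now let $i\in\{1,2\}$, and suppose that the preceding coefficients $\rho_0,\dots,\rho_{i-1}$ vanish. The function $w_i$ enters $\rho_i$ only through $k_x(w_i,\cdot)$. Again by (4.6),

$$\rho_i(x)1=-|Y|\,(br_i)'(x)+N_i(x),$$

where $N_i$ depends only on functions that have already been chosen.

For every $h$ we have $\sum_\nu R(\varphi_\nu)=R(1)=0$. Passing to the limit in this Riemann sum shows that $\int_IN_i=0$. Since $b\ne0$ on $I$, there is an $r_i$ supported in $I$ with $\rho_i(x)1=0$. We can then choose $w_i$ so that $\rho_i=0$.

With these choices, $R(\varphi_\nu)=O(h^5)$. Summing over all nodes and all slabs bounds the residual of (4.2) by $O(h^3)\|\varphi\|$. Coercivity gives $\|\xi-Z_h\|=O(h^3)$, and hence

$$h^{-4}\|\xi\|^2\to\int_I\|w_0(x)\|_Y^2\,dx .$$

The claim follows from (4.7) and $|I|=\varepsilon$. Finally, $q_h\in Q_{ad}$ for small $\varepsilon$ and $h$. □

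**Theorem 4.4 (Divergence).** *Consider (4.1) with sufficiently small fixed $\varepsilon$, exact data $z^0=\hat u$, and the meshes of this section. Every choice of global minimizers of Method 1 satisfies*

$$\liminf_{h\to0}\|q_h-\hat q\|_{L^1(\Omega)}>0 .$$

*Proof.* We have $D\ge c\,\varepsilon$. By (4.3), the limit in Lemma 4.3 is therefore strictly smaller than $\|v_0\|_Y^2D$ for small $\varepsilon$. Minimizers have residuals no larger than those of Lemma 4.3. A subsequence converging to $\hat q$ would thus contradict Lemma 4.2. □

For the same problem, the minimizers do converge once the vertices are perturbed as in Remark 2, by Corollary 3.4. The divergence is therefore caused by the mesh.

## 5 Conclusions and Outlook

For the P2–P0 pair, the Galerkin equations on the edges act as a hidden bound on the total variation of the conductivity. Under Assumption 1 and with $\delta=O(h^2)$, this bound can replace both the penalty and early stopping, provided that $\Theta_h\to0$ and $\nabla\hat u\ne0$ a.e. When mesh lines follow the gradient of the state, least squares may instead reduce the residual by creating stripes that do not disappear under refinement.

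We have not shown that an iterative method reaches a residual of order $h^2$. Corollary 3.5 only certifies iterates that do. Nor do we claim that every aligned mesh leads to divergence. Curved and nonconvex domains such as that of [5, Example 7.2], discontinuous exact conductivities, and three-dimensional problems remain to be treated. It is also open whether the logarithm in Corollary 3.4 is necessary.

## References

[1] G. Alessandrini, *An identification problem for an elliptic equation in two variables*, Ann. Mat. Pura Appl. **145** (1986), 265–295.

[2] A. Bonito, A. Cohen, R. DeVore, G. Petrova, G. Welper, *Diffusion coefficients estimation for elliptic partial differential equations*, SIAM J. Math. Anal. **49** (2017), 1570–1592.

[3] F. Brezzi, M. Fortin, *Mixed and Hybrid Finite Element Methods* (Springer, New York, 1991).

[4] M. Burger, W. Mühlhuber, *Iterative regularization of parameter identification problems by sequential quadratic programming methods*, Inverse Problems **18** (2002), 943–969.

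[5] M. Burger, W. Mühlhuber, *Numerical approximation of an SQP-type method for parameter identification*, SIAM J. Numer. Anal. **40** (2002), 1775–1797.

[6] R. J. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. **98** (1989), 511–547.

[7] R. S. Falk, *Error estimates for the numerical identification of a variable coefficient*, Math. Comp. **40** (1983), 537–546.

[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains* (Pitman, Boston, 1985).

[9] B. Jin, Z. Zhou, *Error analysis of finite element approximations of diffusion coefficient identification for elliptic and parabolic problems*, SIAM J. Numer. Anal. **59** (2021), 119–142.

[10] B. Kaltenbacher, J. Schöberl, *A saddle point variational formulation for projection-regularized parameter identification*, Numer. Math. **91** (2002), 675–697.

[11] R. V. Kohn, B. D. Lowe, *A variational method for parameter identification*, RAIRO Modél. Math. Anal. Numér. **22** (1988), 119–158.

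[12] N. N. Kuznetsov, *Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation*, USSR Comput. Math. Math. Phys. **16** (1976), 105–119.

[13] F. Natterer, *Regularisierung schlecht gestellter Probleme durch Projektionsverfahren*, Numer. Math. **28** (1977), 329–341.

[14] G. R. Richter, *Numerical identification of a spatially varying diffusion coefficient*, Math. Comp. **36** (1981), 375–386.

[15] L. R. Scott, M. Vogelius, *Norm estimates for a maximal right inverse of the divergence operator in spaces of piecewise polynomials*, RAIRO Modél. Math. Anal. Numér. **19** (1985), 111–143.

[16] T. I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl. **30** (1980), 535–547.

[17] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods* (Oxford University Press, Oxford, 2013).

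[18] L. Wang, J. Zou, *Error estimates of finite element methods for parameter identifications in elliptic and parabolic systems*, Discrete Contin. Dyn. Syst. Ser. B **14** (2010), 1641–1670.
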